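\documentclass[letterpaper,12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\DeclareMathOperator{\cost}{SC}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}

\title{Improved Randomized Distortion Bounds\\ for Decisive Metric Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study randomized mechanisms that see only the agents' rankings and try to minimize total cost in an unknown metric space. The agents are \emph{$\alpha$-decisive}: each agent's cost for her first choice is at most $\alpha$ times her cost for any other alternative. Anshelevich and Postl showed that randomized dictatorship has distortion at most $2+\alpha-2/n$ with $n$ agents. For arbitrarily large elections, the best bound we know of in the literature is $\min\{2+\alpha,\,2.1248\}$. We give, for each $\alpha\in[0,1]$, a mechanism with distortion at most
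\[
\min\{\,1.781+0.579\alpha,\ \ 1.792+0.488\alpha,\ \ 1.89+0.31\alpha\,\}.
\]
This is an improvement for every $\alpha\le 3/4$, although not for unrestricted metrics ($\alpha=1$). We also raise the known $\alpha$-dependent lower bound for large elections from $1.5+0.5\alpha$ to $1.548+0.548\alpha$. Finally, we show that the optimal distortion in the simplex setting is exactly $1+\alpha$, the value conjectured by Anshelevich and Postl.
\end{abstract}

\section{Introduction}

A social choice mechanism turns the conflicting opinions of a group into a single decision. From a utilitarian point of view, the right decision is the alternative whose total cost to the agents is smallest. In practice, however, agents report rankings and not costs. The \emph{distortion} of a mechanism measures what is lost as a result: it is the largest possible ratio between the expected cost of the mechanism's outcome and the cost of the best alternative. When costs are distances in a metric space, rankings are enough to keep this ratio constant \cite{ABP}.

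The standard bad examples for metric preferences rely on agents who are as close to some other alternative as to their favorite. To describe electorates with firmer opinions, Anshelevich and Postl \cite{AP} called an agent \emph{$\alpha$-decisive} if her favorite costs her at most $\alpha$ times as much as her second choice. Taking $\alpha=1$ imposes no restriction. Taking $\alpha=0$ places every agent at an alternative, as happens when a group elects one of its own members. Their main theorem for the sum objective is that randomized dictatorship has distortion at most $2+\alpha-2/n$.

Much has since been learned about the case $\alpha=1$, where the optimal randomized distortion is now known to lie between $2.1126$ and $2.1248$ \cite{CR,CFHRWY}. The mechanisms behind this progress come with no better guarantee for decisive agents, so the bound $\min\{2+\alpha,2.1248\}$ shows no benefit from decisiveness until $\alpha$ drops below about $1/8$. Our goal is to combine the two sources of improvement. Decisiveness makes the agents' first choices more reliable, while the recent mechanisms are good at finding compromise alternatives that nobody ranks first. We define a single equilibrium that uses both kinds of information.

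\subsection{Our Contributions}

All of our results concern the sum objective. Table~\ref{tab:results} compares them with earlier bounds that hold for any number of agents and alternatives.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|c|c|c|}
\hline
 & $\alpha=0$ & $\alpha=1/4$ & $\alpha=1/2$ & $\alpha=3/4$ & $\alpha=1$\\ \hline
Earlier upper bound \cite{AP,CFHRWY} & 2 & 2.1248 & 2.1248 & 2.1248 & 2.1248\\ \hline
Theorem~\ref{thm:main} & \textbf{1.781} & \textbf{1.914} & \textbf{2.036} & \textbf{2.1225} & 2.2\\ \hline\hline
Earlier lower bound \cite{GHS,CR} & 1.5 & 1.625 & 1.75 & 1.875 & 2.1126\\ \hline
Theorem~\ref{thm:lower} & \textbf{1.548} & \textbf{1.685} & \textbf{1.822} & \textbf{1.959} & 2.096\\ \hline
\end{tabular}
\caption{Bounds on the optimal randomized distortion in $\alpha$-decisive metric spaces. Improvements are in bold.}
\label{tab:results}
\end{table}

Our main contribution is a family of mechanisms that we call \emph{anchored stable lotteries}. With parameters chosen according to $\alpha$, they achieve distortion at most
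\[
\min\{\,1.781+0.579\alpha,\ \ 1.792+0.488\alpha,\ \ 1.89+0.31\alpha\,\}.
\]
This is below $2$ for $\alpha\le0.42$, and below $\min\{2+\alpha,2.1248\}$ for all $\alpha\le3/4$. The first of the three expressions is achieved by one mechanism for all $\alpha$ at once. The lotteries are defined as fixed points, and we make no claim about the time needed to compute them. The analysis can be checked by hand.

We complement this with a lower bound of $1.548+0.548\alpha$ for all randomized mechanisms, on sufficiently large elections. A gap remains between our two bounds. In the simplex setting of \cite{AP}, where the alternatives are at distance $1$ from each other and within distance $1$ of every agent, we close the gap: a simple threshold mechanism that knows $\alpha$ achieves the optimal distortion $1+\alpha$.

\subsection{Related Work}

Metric distortion was introduced in \cite{ABP}. For randomized mechanisms, an upper bound of $3$ and a lower bound of $2$ were given in \cite{AP,FFG}. Charikar and Ramakrishnan \cite{CR} and Pulyassary and Swamy \cite{PS} showed that $2$ is not attainable. The upper bound was lowered to $2.753$ by Charikar et al.\ \cite{CRWW}, to $2.5$ by Frank \cite{Frank} and Ye \cite{Ye}, to about $2.136$ by Shah \cite{Shah}, and to $2.1248$ by Cai et al.\ \cite{CFHRWY}. The other main result of \cite{AP}, distortion $4$ for the median objective, is asymptotically tight \cite{KKKM}, and we do not consider that objective.

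The closest work on decisive agents is by Gkatzelis, Halpern, and Shah \cite{GHS}. They achieve distortion $2+\alpha$ deterministically. With $m$ alternatives they also achieve $2+\alpha-2/m$ by a randomized mechanism, which is optimal among mechanisms that see only first choices. For small $m$ this can be better than our bound. Their lower bound for all randomized mechanisms tends to $(3+\alpha)/2$ as $m$ grows. Our lower bound adapts the election of \cite{CR} to decisive agents by giving each agent her own alternative, as in the peer selection setting studied in \cite{GHS}.

The closest work in technique is that of Cai et al.\ \cite{CFHRWY}, together with the concurrent work of Shah \cite{Shah}. Cai et al.\ analyze $g$-stable lotteries \cite{CLRVW}, which generalize maximal lotteries \cite{Fishburn} and stable lotteries \cite{CJMW}. From this line of work we take the rank line, the use of an activation function $g$, and the method of bounding each agent's cost separately after adding corrections that cancel on average. The decomposition by distance from the optimum comes from \cite{CR,CRWW}. We add a term that ties the equilibrium to the first choices, an activation function matched to this term, and corrections whose weights change at two scales with ratio $2/(1+\alpha)$.

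\section{Preliminaries}

\paragraph{Social Choice with Ordinal Preferences.}
There is a set $N$ of $n$ agents and a finite set $M$ of alternatives. Each agent $i$ reports a total order $\succ_i$ on $M$. A randomized mechanism maps this profile to a lottery $p\in\Delta(M)$. We write $Y^*$ for the set of agents who rank $Y$ first, and $\mu(Y)=|Y^*|/n$. Thus $\mu$ is the lottery of randomized dictatorship. For $I\subseteq M$ we let $p(I)=\sum_{Y\in I}p(Y)$, and we use $x_+=\max\{x,0\}$.

\paragraph{Social Cost and Distortion.}
Costs are given by a pseudo-metric $d$ on $N\cup M$ that is \emph{consistent} with the profile, meaning that $d(i,Y)<d(i,Z)$ implies $Y\succ_i Z$. Let $\cost(Y)=\sum_i d(i,Y)$ and $\cost(p)=\sum_Y p(Y)\cost(Y)$. A mechanism has distortion at most $\rho$ on a class of metrics if $\cost(p)\le\rho\min_X\cost(X)$ for every profile and every consistent metric in the class.

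\paragraph{Decisive Voters.}
For $\alpha\in[0,1]$, the metric is \emph{$\alpha$-decisive} if $d(i,Y)\le\alpha\, d(i,Z)$ whenever $i\in Y^*$ and $Z\ne Y$. Throughout the paper, $\beta=1+\alpha$. By the triangle inequality,
\begin{equation}\label{eq:top}
d(X,Y)\le\beta\, d(i,X)\qquad\text{for all } X,Y\in M \text{ and } i\in Y^*.
\end{equation}

\section{Distortion of the Sum of Agent Costs}

\subsection{General Metric Spaces}

We first show a limit on what any mechanism can gain from decisiveness. We then define our mechanism and bound its distortion through a sequence of lemmas.

\begin{thm}\label{thm:lower}
For every $\alpha\in[0,1]$, every randomized mechanism has distortion at least $1.548+0.548\alpha$ on $\alpha$-decisive metric spaces, when the numbers of agents and alternatives are unrestricted.
\end{thm}

\begin{proof}
Let $n$ be a large multiple of $100$, and split the agents into groups $N_1,N_2,N_3$ of sizes $0.43n$, $0.39n$, $0.18n$. Each agent $i$ owns an alternative $T_i$, and $M_k=\{T_i:i\in N_k\}$. There are $n$ further alternatives $M_0=\{C_1,\dots,C_n\}$. Agent $i$ ranks $T_i$ first and the other alternatives in blocks:
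\begin{align*}
i\in N_1:&\quad M_1\succ M_0\succ M_2\succ M_3,\\
i\in N_2:&\quad M_2\succ M_0\succ M_1\succ M_3,\\
i\in N_3:&\quad M_0\succ M_2\succ M_3\succ M_1.
\end{align*}
Half of the agents order $M_0$ by increasing index and half by decreasing index. The other blocks are ordered arbitrarily.

Each of our metrics has a possibly empty \emph{cluster} $K\subseteq N$. An agent in $K$ is at distance $0$ from the alternatives owned by members of $K$, and at distance $\beta$ from all others. An agent $i\notin K$ is at distance $\alpha$ from $T_i$, at distance $1+\beta$ from certain \emph{far} alternatives, and at distance $1$ from the rest. We use the following metrics.
\begin{itemize}
\item In $d'$, the cluster is $N_1$ and nothing is far.
\item In $d''$, the cluster is $N_2$. The set $M_3$ is far for $N_1$, and $M_1$ is far for $N_3$.
\item In $d_l$, for $1\le l\le n$, the cluster is empty. The far alternatives of an agent are those she ranks below $C_l$.
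\end{itemize}
These distances are consistent with the profile and $\alpha$-decisive. An alternative owned by a member of $K$ is never far. Also, for $i,j\notin K$, the alternative $T_j$ is far for $i$ exactly when $T_i$ is far for $j$.

The distances extend to a pseudo-metric by shortest paths, provided that
\[
d(i,Y)\le d(i,Z)+d(j,Z)+d(j,Y)\qquad\text{for all } i\ne j \text{ and } Y\neq Z.
\]
If $i,j\in K$, then $d(i,Y)=d(j,Y)$. If exactly one of them is in $K$, then $d(i,Z)+d(j,Z)\ge1$ and $|d(i,Y)-d(j,Y)|\le1$. If neither is in $K$, then the right side is at least $2+\alpha$ unless $Z=T_i$ and $Y=T_j$, in which case $d(j,Z)=d(i,Y)$. So the inequality always holds.

As a reference alternative $X$, take a member of $M_1$ in $d'$, a member of $M_2$ in $d''$, and $C_l$ in $d_l$. The last four columns below give $(\cost(Y)-\cost(X))/(\beta n)$, up to an error of $O(1/n)$.
\begin{center}
\begin{tabular}{|l|c|cccc|}
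\hline
 & $\cost(X)/n$ & $Y\in M_0$ & $Y\in M_1$ & $Y\in M_2$ & $Y\in M_3$\\ \hline
$d'$ & 0.57 & 0.43 & 0 & 0.43 & 0.43\\
$d''$ & 0.61 & 0.39 & 0.57 & 0 & 0.82\\
$d_l$, averaged over $l$ & 1 & 0.5 & 0.57 & 0.61 & 1\\ \hline
\end{tabular}
\end{center}
Add the rows with weights $11$, $11$, and $39$. The first column sums to $51.98$, and each other column sums to at least $28.5$. A lottery with distortion $\rho$ satisfies $\cost(p)-\cost(X)\le(\rho-1)\cost(X)$ in each metric, so $51.98(\rho-1)\ge28.5\beta-O(1/n)$. Since $28.5/51.98>0.548$, the theorem follows.
\end{proof}

\paragraph{Anchored Stable Lotteries.}
Our mechanism has three parameters $\kappa,\gamma_2,\gamma_3$. For $u\in[0,1]$, define
\[
b(u)=\gamma_2(u-\kappa)_+^2+\gamma_3(u-\kappa)_+^3,\qquad g(u)=u+b(u),
\]
and let $B(u)=\int_0^u b$ and $G(u)=\int_0^u g=u^2/2+B(u)$. We abbreviate
\[
\tau=1-\kappa,\qquad H=b(1),\qquad \varepsilon=B(1),\qquad \eta=\kappa-G(1)=\kappa-\tfrac12-\varepsilon.
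\]
We use the three settings in Table~\ref{tab:param}. The constants $A$ and $\delta$ appear only in the analysis, which covers each setting for all $\alpha\ge\alpha_0$.

\begin{table}[ht]
\centering\small
\begin{tabular}{|c|ccc|ccc|ccc|}
\hline
Setting & $\kappa$ & $\gamma_2$ & $\gamma_3$ & $H$ & $\varepsilon$ & $\eta$ & $A$ & $\delta$ & $\alpha_0$\\ \hline
I & 0.68 & 0.75 & 1.5 & 0.125952 & 0.01212416 & 0.16787584 & 0.101 & 0.1 & 0\\
II & 0.64 & 0.8 & 2 & 0.196992 & 0.02083968 & 0.11916032 & 0.152 & 0.085 & 0.1\\
III & 0.6 & 0.84 & 3 & 0.3264 & 0.03712 & 0.06288 & 0.29 & 0.048 & 0.55\\ \hline
\end{tabular}
\caption{Parameter settings. All entries are exact.}
\label{tab:param}
\end{table}

Given a lottery $p$, the \emph{rank line} of agent $i$ is the interval $[0,1]$ with the alternatives laid out from her least favorite to her favorite, each $Y$ occupying an interval of length $p(Y)$. The interval of $Y$ starts at $u_i(Y)=p(\{Z:Y\succ_i Z\})$. The \emph{score} of $Y$ is the mean of $g$ on this interval, averaged over the agents:
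\[
V_p(Y)=\frac1n\sum_{i\in N}\int_0^1 g\bigl(u_i(Y)+x\,p(Y)\bigr)\,dx.
\]
The intervals partition each rank line, so $\sum_Yp(Y)V_p(Y)=G(1)$. We call $p$ an \emph{anchored stable lottery} if
\begin{equation}\label{eq:anchor}
V_p(Y)\le\kappa\qquad\text{and}\qquad p(Y)\bigl(\kappa-V_p(Y)\bigr)=\eta\,\mu(Y)\qquad\text{for all }Y\in M.
\end{equation}
The mechanism returns any such lottery. Every first choice receives positive probability, and its share of the first-place votes is amplified according to its score. An alternative that nobody ranks first can be selected only if its score reaches the ceiling $\kappa$.

\begin{lem}\label{lem:exist}
In each setting, every profile has an anchored stable lottery.
\end{lem}

\begin{proof}
Let $P=\{p\in\Delta(M):p\ge\eta\mu/3\}$, which is nonempty, compact, and convex. For $p\in P$, consider the maximizers over $\Delta(M)$ of the concave function
\[
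\Phi_p(p')=\sum_Yp'(Y)V_p(Y)+\eta\sum_{Y:\,\mu(Y)>0}\mu(Y)\ln p'(Y).
\]
A maximizer $p'$ is positive on the support of $\mu$. By the optimality conditions, there is a multiplier $\kappa'$ such that
\[
V_p(Y)+\eta\mu(Y)/p'(Y)\le\kappa'\quad\text{for all $Y$, with equality if }p'(Y)>0.
\]
Here the fraction is read as $0$ when $\mu(Y)=0$. Multiplying by $p'(Y)$ and summing gives $\kappa'=\sum_Yp'(Y)V_p(Y)+\eta$. Since $0\le V_p\le 2$ and $\eta\le1$, we have $\kappa'\le3$, and therefore $p'\in P$.

Thus the maximizers over $\Delta(M)$ are exactly the maximizers over $P$, and they form a nonempty convex set. The map from $p$ to this set has a closed graph, because $\Phi_p(p')$ is continuous on $P\times P$. By Kakutani's theorem, some $p$ is a maximizer of $\Phi_p$. For this $p$ we have $\kappa'=G(1)+\eta=\kappa$, and the optimality conditions give \eqref{eq:anchor}.
\end{proof}

We next record the numerical facts that we need. It is immediate from Table~\ref{tab:param} that each setting satisfies
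\begin{equation}\label{eq:easy}
2\kappa\gamma_2\ge1,\quad \varepsilon\le\tfrac{\tau^2}{4},\quad \tau+\tfrac H2\le\kappa,\quad 0<\kappa-\delta\le\tfrac23,\quad 2\delta^2\le\eta,\quad A\le H\le1.
\end{equation}
Put $c=(\kappa+\delta)/2$ and $\nu=\delta+\eta/(2\delta)-\kappa$. The following five inequalities also hold. In each entry the left side is rounded up and the right side is rounded down. The last two are evaluated at $\alpha=\alpha_0$, and they remain true as $\alpha$ increases.
\begin{center}\footnotesize
\begin{tabular}{|ll|c|c|c|}
\hline
 & & I & II & III\\ \hline
(C1) & $\frac12(\tau+\frac H2)^2+\varepsilon\le\kappa H$ & $.08546\le.08564$ & $.12595\le.12607$ & $.19572\le.19584$\\[2pt]
(C2) & $c^2+\frac12(\tau-c)^2\le(\kappa-\delta)(2\kappa-1)$ & $.1546\le.2088$ & $.1315\le.1554$ & $.1079\le.1104$\\[2pt]
(C3) & $(\kappa-A)^2\le2\eta$ & $.3353\le.3357$ & $.2382\le.2383$ & $.0961\le.1257$\\[2pt]
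(C4) & $(2-\beta)A\le\beta\nu$ & $.101\le.259$ & $.137\le.160$ & $.131\le.159$\\[2pt]
(C5) & $2(H-A)\le\beta\delta$ & $.05\le.1$ & $.09\le.0935$ & $.0728\le.0744$\\ \hline
\end{tabular}
\end{center}

Define $w(q)=\kappa-G(q)/q$ for $q\in(0,1]$, and $w(0)=\kappa$. Since $G(q)/q$ is increasing, $w(q)\ge\eta>0$. The function $b$ was chosen to make the first inequality of the next lemma nearly tight.

\begin{lem}\label{lem:calc}
In each setting, for all $q,L\in[0,1]$ and $z=1-q$,
\begin{align}
q(L-\kappa)-q^2/2+B(L)&\le w(q)\,b(L),\label{eq:calc1}\\
z(\kappa-z/2)&\le(\kappa-\delta)\,w(q).\label{eq:calc2}
\end{align}
\end{lem}

\begin{proof}
For $q\ge\kappa$ we have $B(q)\le\varepsilon(q-\kappa)^3/\tau^3$ and $(q-\kappa)/\tau\le q$. Together with $\varepsilon\le\tau^2/4$, this gives, for all $q$,
\begin{equation}\label{eq:w}
w(q)\ge\kappa-q/2-(q-\kappa)_+^2/4.
\end{equation}

If $L\le\kappa$, the left side of \eqref{eq:calc1} is at most $0$. So let $L=\kappa+y$ with $0<y\le\tau$, and set $q^*=y+b(L)/2$. Then
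\[
\frac{(q^*)^2/2+B(L)-\kappa b(L)}{y^2}
=\frac12\Bigl(1+\frac{\gamma_2y+\gamma_3y^2}{2}\Bigr)^2+\frac{\gamma_2y}{3}+\frac{\gamma_3y^2}{4}-\kappa(\gamma_2+\gamma_3y).
\]
The polynomial on the right is convex on $[0,\tau]$. It is nonpositive at $0$ because $2\kappa\gamma_2\ge1$, and at $\tau$ by (C1). It is therefore nonpositive on the whole interval. By \eqref{eq:w}, the left side of \eqref{eq:calc1} minus the right side is at most
\[
\Bigl[\frac{(q^*)^2}{2}+B(L)-\kappa b(L)\Bigr]+\Bigl[\frac{b(L)(q-\kappa)_+^2}{4}-\frac{(q-q^*)^2}{2}\Bigr].
\]
We just showed that the first bracket is nonpositive. So is the second, because $b(L)\le1$ and $q^*\le\tau+H/2\le\kappa$. This proves \eqref{eq:calc1}.

For \eqref{eq:calc2}, note that $q-\kappa=\tau-z$. Using \eqref{eq:w} and $\kappa-\delta\le2/3$, we get
\[
2\bigl[(\kappa-\delta)w(q)-z(\kappa-z/2)\bigr]\ge(\kappa-\delta)(2\kappa-1)-c^2+(z-c)^2-\tfrac13(\tau-z)^2.
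\]
By Cauchy--Schwarz, $\frac13(\tau-z)^2\le(z-c)^2+\frac12(\tau-c)^2$. Hence the right side is nonnegative by (C2).
\end{proof}

We now turn to costs. Fix an anchored stable lottery $p$, a consistent $\alpha$-decisive metric $d$, and an optimal alternative $X$. Let $r_i=d(i,X)$. For $t\ge0$, define
\[
I_t=\{Y:d(X,Y)\le t\},\qquad J_t=M\setminus I_t,\qquad z(t)=p(I_t),\qquad q(t)=1-z(t).
\]
Let $\ell_i(t)$ be the total probability of the alternatives that $i$ ranks below every member of $I_t$. Let $e_i(t)=1$ if the first choice of $i$ lies in $J_t$, and $e_i(t)=0$ otherwise. Finally, let $L_i(t)=\ell_i(t-2r_i)$ for $t\ge2r_i$, and $L_i(t)=1$ for $t<2r_i$. We omit the argument $t$ when it is clear.

\begin{lem}\label{lem:levels}
For every agent $i$, the following hold.
\begin{enumerate}
\item[(a)] $\sum_Yp(Y)\,d(i,Y)\le r_i+\int_0^\infty\ell_i(t)\,dt$.
\item[(b)] If $t\ge\beta r_i$, then $e_i(t)=0$ and $z(t)>0$.
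\item[(c)] Up to endpoints, the part of the rank line of $i$ occupied by $J_t$ contains $[0,\ell_i(t)]$ and is contained in $[0,L_i(t)]$.
\end{enumerate}
\end{lem}

\begin{proof}
Every $Z\in I_t$ has $d(i,Z)\le r_i+t$. So if $0\le t<d(i,Y)-r_i$, then $i$ ranks $Y$ below all of $I_t$. Integrating over $t$ and averaging over $Y$ gives (a). Part (b) follows from \eqref{eq:top}, since first choices have positive probability. The first containment in (c) holds by the definition of $\ell_i$. For the second, suppose that $t\ge2r_i$, $Y\in J_t$, and $Z\in I_{t-2r_i}$. Then $d(i,Y)>t-r_i\ge d(i,Z)$, so $i$ ranks all of $J_t$ below all of $I_{t-2r_i}$.
\end{proof}

We cannot bound $\int\ell_i$ by a multiple of $r_i$ for each agent separately, since $r_i$ may be $0$. We therefore add corrections that move cost between agents. For $I\subseteq M$, let $S_i(I)$ be the integral of $g$ over the part of the rank line of $i$ occupied by $I$. When $z>0$, define
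\begin{equation}\label{eq:corr}
R_i=\frac{\kappa z-S_i(I_t)-\eta(1-e_i)}{z}=\frac{S_i(J_t)-\kappa q+\eta e_i}{z}.
\end{equation}
The two expressions agree because $S_i(I_t)+S_i(J_t)=G(1)=\kappa-\eta$. Summing the equations in \eqref{eq:anchor} over $Y\in I_t$ gives $\kappa z-\frac1n\sum_iS_i(I_t)=\eta\mu(I_t)$, which says that $\sum_iR_i=0$. When $z=0$, define $R_i=\kappa-g(u_i(X))$ instead. In this case $p(X)=0$, and $\sum_iR_i=n(\kappa-V_p(X))\ge0$.

We use the corrections with two different weights:
\[
\Lambda_i'=\ell_i+R_i,\qquad\qquad \Lambda_i''=\ell_i+\frac{z}{\min\{z,w(q)\}}\,R_i\quad(\text{for }z>0).
\]
Each of these, summed over the agents, is at least $\sum_i\ell_i$. The first is suited to small values of $t$.

\begin{lem}\label{lem:light}
If $z=0$, then $\Lambda_i'+b(\ell_i)\le\kappa$. If $z>0$, then
\[
\Lambda_i'+b(\ell_i)\le\kappa-\frac z2-\frac{\eta(1-e_i)}{z}.
\]
\end{lem}

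\begin{proof}
The first claim follows from $g(u_i(X))\ge g(\ell_i)=\ell_i+b(\ell_i)$. For the second, $I_t$ occupies a subset of $[\ell_i,1]$ of length $z$. Hence $S_i(I_t)\ge z\,(\ell_i+z/2+b(\ell_i))$. Substitute this into the first expression in \eqref{eq:corr}.
\end{proof}

The second weight is suited to large values of $t$, because part (a) of the next lemma telescopes when we integrate over $t$.

\begin{lem}\label{lem:heavy}
Suppose that $z>0$.
\begin{enumerate}
\item[(a)] If $e_i=0$, then $\Lambda_i''+b(\ell_i)\le b(L_i)$.
\item[(b)] If $z\ge2\delta$, then $\Lambda_i''+b(\ell_i)\le\kappa-\delta$.
\end{enumerate}
\end{lem}

\begin{proof}
Write $\ell=\ell_i$, $w=w(q)$, and $\omega=\min\{z,w\}$. Let $L$ be either $L_i$ or $1$. By Lemma~\ref{lem:levels}(c), we have $\ell\le q\le L$. Set $D=q-\ell$ and $s=L-q$, so that $0\le s\le z$.

Since $g$ is increasing, $S_i(J_t)$ is largest when $J_t$ occupies $[0,\ell]\cup[L-D,L]$. As $L-D=\ell+s$, this gives $S_i(J_t)\le G(q)+\Gamma$, where
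\begin{equation}\label{eq:gamma}
\Gamma=\int_0^s\bigl(g(q+v)-g(\ell+v)\bigr)\,dv\le sD+B(L)-B(q)-s\,b(\ell).
\end{equation}
We have $G(q)-\kappa q=-qw$ and $w\ge\omega$. The second expression in \eqref{eq:corr} therefore yields
\begin{equation}\label{eq:heavy}
\Lambda_i''\le\ell+\frac{\Gamma-qw+\eta e_i}{\omega}\le\frac{\Gamma+\eta e_i}{\omega}-D.
\end{equation}
If $s>\omega$, then $\omega=w$, because $s\le z$. In this case \eqref{eq:gamma} and \eqref{eq:heavy} give
\begin{align}
w\bigl(\Lambda_i''+b(\ell)\bigr)&\le(s-w)\bigl(D-b(\ell)\bigr)+B(L)-B(q)+\eta e_i\notag\\
&\le(s-w)\,q+B(L)-B(q)+\eta e_i\notag\\
&=q(L-\kappa)-q^2/2+B(L)+\eta e_i.\label{eq:bigs}
\end{align}

For (a), take $L=L_i$. If $s>\omega$, the claim follows from \eqref{eq:bigs} and \eqref{eq:calc1}. If $s\le\omega$, then \eqref{eq:gamma} and $B(L)-B(q)\le s\,b(L)$ show that $\Gamma\le\omega\,(D+b(L)-b(\ell))$. The claim then follows from \eqref{eq:heavy}.

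For (b), suppose first that $z\le w$. Then $\Lambda_i''=\Lambda_i'$, and Lemma~\ref{lem:light} gives the claim. Otherwise take $L=1$, so that $s=z>\omega$. The right side of \eqref{eq:bigs} is at most $q\tau-q^2/2+\varepsilon+\eta=z(\kappa-z/2)$, and the claim follows from \eqref{eq:calc2}.
\end{proof}

We can now prove our main result. Roughly speaking, agent $i$ pays at rate $\kappa$ until $t=\beta r_i$, by which time her first choice has entered $I_t$. She pays at the lower rate $A$ until $t=2r_i$, and pays nothing afterwards.

\begin{thm}\label{thm:main}
In each setting of Table~\ref{tab:param} and for every $\alpha\in[\alpha_0,1]$, anchored stable lotteries have distortion at most $1+(1+\alpha)\kappa+(1-\alpha)A$ on $\alpha$-decisive metric spaces. Consequently, for every $\alpha\in[0,1]$ there is a randomized mechanism whose distortion on $\alpha$-decisive metric spaces is at most
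\[
\min\{\,1.781+0.579\alpha,\ \ 1.792+0.488\alpha,\ \ 1.89+0.31\alpha\,\}.
\]
\end{thm}

\begin{proof}
Let $\lambda=\beta\kappa+(2-\beta)A$. Define the scale $r_0$ by $\beta r_0=\min\{t\ge0:z(t)\ge2\delta\}$. By (C3) and $A\le H$, there is a $\theta\in[0,1]$ such that $A=\theta(\kappa-\sqrt{2\eta})+(1-\theta)H$. Set
\[
\Lambda_i(t)=\begin{cases}
\Lambda_i'(t) & \text{if } t<\beta r_0,\\
\theta\Lambda_i'(t)+(1-\theta)\Lambda_i''(t) & \text{if } \beta r_0\le t<2r_0,\\
\Lambda_i''(t) & \text{if } t\ge2r_0.
\end{cases}
\]
The weights do not depend on $i$, so $\sum_i\Lambda_i(t)\ge\sum_i\ell_i(t)$ for all $t$. By Lemma~\ref{lem:levels}(a), it suffices to show that $\int_0^\infty\Lambda_i\le\lambda r_i$ for each agent $i$. Define
\[
E_i(t)=\Lambda_i(t)+b(\ell_i(t))-\mathbf 1[t\ge2r_i]\;b(L_i(t)).
\]
All three terms are step functions that vanish for large $t$. The last two have equal integrals, since one is a translate of the other. Thus $\int_0^\infty E_i=\int_0^\infty\Lambda_i$. We have four bounds on $E_i$.
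\begin{enumerate}
\item[(i)] If $t<\beta r_0$, then $E_i\le\kappa$ by Lemma~\ref{lem:light}. If $t\ge\beta r_0$, then $z\ge2\delta$, so $E_i\le\kappa-\delta$ by Lemmas~\ref{lem:light} and~\ref{lem:heavy}(b).
\item[(ii)] If $\beta r_i\le t<\beta r_0$, then $e_i=0$ and $0<z<2\delta\le\sqrt{2\eta}$. The function $z/2+\eta/z$ is decreasing in this range, so Lemma~\ref{lem:light} gives $E_i\le-\nu$.
\item[(iii)] If $t\ge\beta r_i$ and $\beta r_0\le t<2r_0$, then $e_i=0$. Since $z/2+\eta/z\ge\sqrt{2\eta}$, Lemmas~\ref{lem:light} and~\ref{lem:heavy}(a) give $E_i\le\theta(\kappa-\sqrt{2\eta})+(1-\theta)H=A$.
\item[(iv)] If $t\ge\beta r_i$ and $t\ge2r_0$, then Lemma~\ref{lem:heavy}(a) gives $E_i\le H$ for $t<2r_i$, and $E_i\le0$ for $t\ge2r_i$.
\end{enumerate}

Suppose first that $r_i\le r_0$. Splitting the integral at $\beta r_i$, $\beta r_0$, and $2r_0$, and then using (C4), we obtain
\begin{align*}
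\int_0^\infty E_i&\le\kappa\beta r_i-\nu\beta(r_0-r_i)+A(2-\beta)r_0\\
&=\lambda r_i+(r_0-r_i)\bigl((2-\beta)A-\beta\nu\bigr)\ \le\ \lambda r_i.
\end{align*}
Now suppose that $r_i>r_0$. On $[\beta r_i,2r_i)$ we have $E_i\le A$, except on a subset of $[2r_0,2r_i)$, where $E_i\le H$. Splitting the integral at $\beta r_0$, $\beta r_i$, and $2r_i$, and then using (C5), we obtain
\begin{align*}
\int_0^\infty E_i&\le\kappa\beta r_0+(\kappa-\delta)\beta(r_i-r_0)+A(2-\beta)r_i+2(H-A)(r_i-r_0)\\
&=\lambda r_i+(r_i-r_0)\bigl(2(H-A)-\beta\delta\bigr)\ \le\ \lambda r_i.
\end{align*}
Summing over the agents gives $\cost(p)\le(1+\lambda)\cost(X)$, which is the first claim.

For Settings I, II, and III, the quantity $1+\lambda$ equals the three expressions in the minimum. The second is smaller than the first only when $\alpha>11/91>0.1$. The third is smaller than the second only when $\alpha>49/89>0.55$. So for every $\alpha$, the minimum is attained by a setting with $\alpha_0\le\alpha$.
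\end{proof}

\subsection{Distortion in the $(m-1)$-Simplex}

In the \emph{simplex setting} of \cite{AP}, any two alternatives are at distance $1$, and $d(i,Y)\le1$ for all agents $i$ and alternatives $Y$. Anshelevich and Postl showed that plurality has distortion at most $1+2\alpha$ here, which settles the case $\alpha=0$. They also showed that proportional to squares has distortion at most $\frac12\bigl(1+\alpha+\sqrt{2(1+\alpha^2)}\bigr)$. Their two-alternative lower bound of $1+\alpha$ lies in this setting, and they conjectured that a variant of proportional to squares matches it. We match it with a different mechanism.

\paragraph{Thresholded Plurality.}
For $\alpha>0$, select each alternative $Y$ with probability
\[
p(Y)=\frac{(\beta\mu(Y)-\xi)_+}{\alpha},
\]
where $\xi$ is chosen so that the probabilities sum to $1$. Such a $\xi>0$ exists, since the sum is continuous in $\xi$, equals $\beta/\alpha>1$ at $\xi=0$, and equals $0$ at $\xi=\beta$.

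\begin{thm}\label{thm:simplex}
For $\alpha\in(0,1]$, thresholded plurality has distortion at most $1+\alpha$ in the $\alpha$-decisive simplex setting, for any number of alternatives.
\end{thm}

\begin{proof}
Let $X$ be optimal and let $x=\mu(X)$. If $x=1$ then $p(X)=1$, so assume that $x<1$. We first rederive a bound from \cite{AP}. Fix $Y\ne X$, and let $y=\mu(Y)$ and $Q=\sum_{i\in Y^*}d(i,X)$. By \eqref{eq:top}, every agent outside $X^*$ is at distance at least $1/\beta$ from $X$. Hence $\cost(X)\ge n(1-x)/\beta$ and $Q\le\cost(X)-n(1-x-y)/\beta$. It follows that
\[
\cost(Y)\le\alpha Q+n(1-y)\le\alpha\cost(X)+\frac{n(1-y+\alpha x)}{\beta}\le\Bigl(1+\frac{\alpha+x-y}{1-x}\Bigr)\cost(X).
\]
Writing $\bar\mu=\sum_Yp(Y)\mu(Y)$ and averaging over $Y$, we get
\[
\frac{\cost(p)}{\cost(X)}\le1+\frac{\alpha(1-p(X))+x-\bar\mu}{1-x}.
\]
Let $U$ be the support of $p$. The choice of $\xi$ gives $|U|\,\xi=\beta\mu(U)-\alpha\le\mu(U)$. Since $p(Y)$ is nondecreasing in $\mu(Y)$, Chebyshev's sum inequality gives $\bar\mu\ge\mu(U)/|U|\ge\xi$. We also have $\alpha p(X)\ge\beta x-\xi$. The numerator above is therefore at most $\alpha-\beta x+x=\alpha(1-x)$, as required.
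\end{proof}

\section{Conclusion}

We showed that tying a stable lottery to the agents' first choices lets it profit from decisiveness. For large elections this improves the known distortion guarantees whenever $\alpha\le3/4$, and gives distortion at most $1.781$ when every agent is located at an alternative. We also strengthened the $\alpha$-dependent lower bound and determined the optimal distortion in the simplex setting.

The optimal distortion in general $\alpha$-decisive spaces remains open. For $\alpha=0$ it lies between $1.548$ and $1.781$. Theorem~\ref{thm:main} uses decisiveness only through \eqref{eq:top}. When $\alpha=0$, the distance from one agent to another's first choice is symmetric in the two agents, and using this fact may lead to a better bound. It would also be interesting to know whether the optimal distortion is strictly smaller for every $\alpha<1$ than for $\alpha=1$.

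\end{document}
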